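# Stored Predictors Halve the Step-Size Range of an Asynchronous Distributed Proximal Algorithm on Smooth Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the asynchronous algorithm of Shi, Ran, Tang and Wu, a sleeping agent keeps its last predictor, whereas their convergence proof treats every predictor as fresh. This paper measures the cost of that difference. Let the two endpoints of each edge share one dual step-size, and define the load of an agent as its primal step-size times the sum of its dual step-sizes. Consider smooth convex problems with primal step-sizes below twice the inverse local Lipschitz constants. The largest load bound that guarantees almost sure convergence, on every network and for all independent activation probabilities, is exactly 2/3. With fresh predictors the threshold is 4/3. The lower bound is a scalar quadratic problem that diverges almost surely under the published step-size conditions. For non-smooth terms, convergence is proved for loads of the order of the activation probability, and an example shows that the probability-independent estimate of the smooth case fails at load $2-\sqrt2$. If gradients are replaced by cocoercive operators, no probability-independent load bound ensures mean-square boundedness.

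**Keywords:** distributed optimization; asynchronous algorithm; outdated information; sharp step-size; counterexample

**MSC:** 68W15; 90C25

## 1. Introduction

Consider $m$ agents that cooperate over an undirected network to solve

$$\min_{x_1,\dots,x_m\in\mathbb R^n}\ \sum_{i=1}^m f_i(x_i)+g_i(x_i)\quad\text{s.t. }x_i=x_j,\ (i,j)\in\mathcal E, \tag{1}$$

where $f_i$ and $g_i$ are convex and $\nabla f_i$ is $1/\beta_i$-Lipschitz. Shi, Ran, Tang and Wu [1] apply the primal-dual fixed point method of Chen, Huang and Zhang [2] to (1). Each agent computes a predictor, updates its dual variables from the predictors of its neighbors, and corrects its primal variable. Theorem 2 of [1] asserts that the synchronous step-sizes remain valid when agents wake up independently with arbitrary probabilities.

That theorem is proved for a block-coordinate model in which all predictors are computed from the current state. In Algorithm 2 of [1], however, a sleeping agent computes and sends nothing, so its neighbors use an old predictor. We ask how far the theorem can hold for this algorithm.

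The asynchronous methods of [3,4] are exact block-coordinate iterations, which can be analyzed by stochastic Fejér monotonicity [5]. For deterministic methods, the sharp constant 4/3 is due to He, Ma and Yuan [6] and to Li and Yan [7]. Extensions and obstructions for three functions appear in [8,9]. Outdated information is treated in [10] under bounded delays, and in [11] with step-sizes that shrink as the delays grow. Here the mean age of a predictor can be arbitrarily large, and we know of no earlier result that identifies the admissible step-sizes.

**Contributions:** Let $p_i$ be the activation probability of agent $i$ and $t_i$ its load, defined in (4). Dual step-sizes are symmetric, and primal step-sizes satisfy $\gamma_i<2\beta_i$.

1. One rarely active agent with load in $(2/3,2)$ can cause almost sure exponential divergence, even for scalar quadratic objectives (Theorem 2). Thus Theorem 2 of [1] is false for the algorithm as stated there.
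2. The constant is exact. Smooth problems are solved almost surely when $t_i<4/(3(2-p_i))$, so loads up to $2/3$ are safe for all probabilities (Theorem 1 and Corollary 1). For an agent with a non-smooth term, $t_i<p_i/(1+p_i-p_i^2)$ suffices.
3. The probability-independent estimate for smooth problems fails under a polyhedral constraint at load $2-\sqrt2<2/3$ (Theorem 3). For cocoercive operators, mean-square boundedness can fail at every positive load (Theorem 4).

Several tools are borrowed. The edge balance is a randomized form of the wave-variable argument [12,13]. Function values enter the Lyapunov function as in the Zames–Falb multiplier method [14]. The polygonal cycle is modeled on the roots-of-unity cycles of [15].

**Organization:** Section 2 collects the assumptions and two standard lemmas. Section 3 states the algorithm and its block-coordinate model. Section 4 proves convergence, Section 5 constructs the examples, and Section 6 concludes.

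## 2. Preliminaries

We write $\mathcal N_i$ for the neighbors of agent $i$ and $\iota_K$ for the indicator function of a set $K$. The symbol $\mathbb E_k$ denotes expectation given the first $k$ iterations. Recall that proximal operators are nonexpansive.

**Lemma 1** ([16], Theorem 2.1.5). *If $f$ is convex and $\nabla f$ is $1/\beta$-Lipschitz, then*

$$f(x)\ge f(x')+\langle\nabla f(x'),x-x'\rangle+\tfrac\beta2\|\nabla f(x)-\nabla f(x')\|^2 .$$

*In particular, $B=\nabla f$ is $\beta$-cocoercive: $\langle Bx-Bx',x-x'\rangle\ge\beta\|Bx-Bx'\|^2$.*

**Lemma 2** ([17]). *Let $V^k,D^k\ge0$ be adapted and integrable, with $V^0$ deterministic and $\mathbb E_k[V^{k+1}+D^{k+1}]\le V^k$. Then $V^k$ converges almost surely, $\mathbb EV^k\le V^0$, and $\mathbb E\sum_{k\ge1}D^k\le V^0$.*

**Assumption 1.** *The graph is connected and $m\ge2$. Each $f_i$ is convex with $1/\beta_i$-Lipschitz gradient, and each $g_i$ is proper, lower semicontinuous and convex. There is a KKT point $u^*=(x^*,w^*)$, meaning that*

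$$x_i^*=x_j^*,\quad w_{ij}^*=-w_{ji}^*\quad(j\in\mathcal N_i),\qquad 0\in\nabla f_i(x_i^*)+\partial g_i(x_i^*)+\sum_{j\in\mathcal N_i}w_{ij}^* .$$

The primal part of a KKT point solves (1). Such a point exists whenever (1) is solvable and the $g_i$ are finite.

**Assumption 2.** *The activation variables $\xi_i^k\in\{0,1\}$ are mutually independent, and $\mathbb P(\xi_i^k=1)=p_i>0$.*

## 3. Algorithm Development

Fix primal step-sizes $\gamma_i>0$ and dual step-sizes $\sigma_{ij}=\sigma_{ji}>0$. The predictor that agent $i$ would compute from its current state is

$$\hat y_i^k=\operatorname{prox}_{\gamma_ig_i}\Big(x_i^k-\gamma_i\nabla f_i(x_i^k)-\gamma_i\sum_{j\in\mathcal N_i}w_{ij}^k\Big).$$

### 3.1. Stored Predictors

**Algorithm S** (Algorithm 2 of [1]). If $\xi_i^{k+1}=0$, agent $i$ keeps $x_i$, $y_i$ and all $w_{ij}$. Otherwise it sets $y_i^{k+1}=\hat y_i^k$ and

$$w_{ij}^{k+1}=\tfrac12(w_{ij}^k-w_{ji}^k)+\tfrac{\sigma_{ij}}2(y_i^{k+1}-y_j^{k+1}),\qquad j\in\mathcal N_i, \tag{2}$$

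$$x_i^{k+1}=\operatorname{prox}_{\gamma_ig_i}\Big(x_i^k-\gamma_i\nabla f_i(x_i^k)-\gamma_i\sum_{j\in\mathcal N_i}w_{ij}^{k+1}\Big). \tag{3}$$

We put $u^k=(x^k,w^k)$ and define the *load*

$$t_i=\gamma_i\sum_{j\in\mathcal N_i}\sigma_{ij}. \tag{4}$$

**Remark 1.** In the notation of [1], $w_{ij}=E_{ij}\tilde w_{(i,j),i}$, with the signs of the derivation preceding Algorithm 1 there. The dual coefficient in [1] is $\tilde\lambda_{(i,j)}/\gamma_i$, which is symmetric when $\gamma_i=\gamma_j$. For unequal primal step-sizes, our convergence theorem concerns the symmetric choice. All our examples have $\gamma_i=1$, so they use the coefficients of [1], with $t_i=\sum_j\tilde\lambda_{(i,j)}$.

### 3.2. Fresh Predictors

**Algorithm F** is obtained by replacing $y_j^{k+1}$ in (2) with $\hat y_j^k$. This is the block-coordinate model (18) of [1]. It can be implemented if each agent also computes and sends its next predictor before going to sleep.

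The analysis of this model in [1] needs a matrix inequality equivalent to $\max_it_i<1$, although Assumption 4 there only requires $\tilde\lambda_{(i,j)}<1$. Each example in Section 5 can be chosen to satisfy the stronger condition.

To treat both algorithms together, let $\pi_i$ be the probability that the neighbors of $i$ see a fresh predictor:

$$\pi_i=p_i\ \text{ for Algorithm S},\qquad \pi_i=1\ \text{ for Algorithm F},\qquad s_i=1-\pi_i .$$

## 4. Convergence Analysis

**Assumption 3.** *For every agent, $\gamma_i<2\beta_i$ and $t_i<\tau_i$, where*

$$\tau_i=\frac4{3(2-\pi_i)}\ \text{ if }g_i=0,\qquad \tau_i=\frac{\pi_i}{1+\pi_i-\pi_i^2}\ \text{ otherwise}.$$

Fix a KKT point and translate it to the origin, translating $y$ together with $x$. Subtract from $f_i$ and $g_i$ the affine minorants supplied by the KKT conditions. Both algorithms keep their form, and now $f_i,g_i\ge0$ with $f_i(0)=g_i(0)=0$. A zero function $g_i$ remains zero.

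When discussing one activation of agent $i$, we omit the index $i$. A prime marks the value after the activation, and $\Delta$ denotes the increment. Put

$$F=\gamma f,\quad G=\gamma g,\quad d=\nabla F(x),\quad v=\gamma\sum_jw_{ij},\quad \delta=v'-v.$$

By the Cauchy–Schwarz inequality,

$$\|v\|^2\le t\gamma\sum_j\frac{\|w_{ij}\|^2}{\sigma_{ij}},\qquad \|\delta\|^2\le t\gamma\sum_j\frac{\|\Delta w_{ij}\|^2}{\sigma_{ij}}. \tag{5}$$

The first lemma accounts exactly for the stored predictors, whatever their age.

**Lemma 3.** *Let Assumption 2 hold, and set*

$$W_i=\sum_{j\in\mathcal N_i}\frac{(1+\pi_i)\|w_{ij}\|^2+s_i\|w_{ij}+\sigma_{ij}y_i\|^2}{2\sigma_{ij}} .$$

*At an activation of agent $i$,*

$$\Delta W_i=\frac1\gamma\langle2v'+s\delta,y'\rangle-\sum_j\frac{\|\Delta w_{ij}\|^2}{\sigma_{ij}}+Z_i, \tag{6}$$

*where the remainders satisfy $\mathbb E_k\sum_i\xi_i^{k+1}Z_i/p_i=0$.*

**Proof.** For one edge, write $w=w_{ij}$ and $\sigma=\sigma_{ij}$, and define

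$$I_{ij}=\|2w'-w-\sigma y'\|^2,\qquad O_{ij}=s\|w+\sigma y\|^2+\pi\|w+\sigma\hat y\|^2 .$$

Since $\|2w'-w\|^2=2\|w'\|^2-\|w\|^2+2\|\Delta w\|^2$ and $s+\pi=1$, expansion gives

$$s\|w'+\sigma y'\|^2+\pi\|w+\sigma y'\|^2-I_{ij}=-(1+\pi)\Delta\|w\|^2-2\|\Delta w\|^2+2\sigma\langle2w'+s\Delta w,y'\rangle .$$

As $y'=\hat y$, this proves (6) with $Z_i=\sum_j(I_{ij}-O_{ij})/(2\sigma_{ij})$.

The quantity $O_{ij}$ is determined by the first $k$ iterations. In Algorithm S, (2) gives $I_{ij}=\|w_{ji}^k+\sigma y_j^{k+1}\|^2$. Given that $i$ is active, $y_j^{k+1}$ equals $\hat y_j^k$ with probability $p_j$ and $y_j^k$ otherwise. Hence

$$\mathbb E_k[I_{ij}\mid\xi_i^{k+1}=1]=O_{ji}.$$

In Algorithm F we have $I_{ij}=O_{ji}$ directly. In both cases the expected weighted sum is $\sum_i\sum_{j\in\mathcal N_i}(O_{ji}-O_{ij})/(2\sigma_{ij})=0$. □

It remains to bound the inner product in (6). Suppose that $\partial g_i(x_i^0)\ne\emptyset$. Attach to the agent an auxiliary vector $\mu$ such that

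$$q:=\mu-v\in\partial G(x).$$

Choose any such vector initially, and set $\mu'=x-d-x'$ at each activation. By (3), the inclusion is preserved. Define

$$H=\tfrac12\|\mu\|^2+\langle\mu,d\rangle-\langle v,x\rangle+F(x)-G(x),$$

$$S=\begin{cases}\|x\|^2+sH-(1-\frac\pi2)\|v\|^2,&g=0,\\ \|x\|^2+sH,&\text{otherwise.}\end{cases}$$

**Lemma 4.** *Let Assumptions 1 and 3 hold. For each $c\ge1/\tau$ there is $\varepsilon\ge0$, positive if $c>1/\tau$, such that every activation satisfies*

$$\langle2v'+s\delta,y'\rangle+\Delta S\le c\|\delta\|^2-\varepsilon\|\Delta x\|^2. \tag{7}$$

*Moreover, $S/\gamma+W_i\ge c_0(\|x\|^2+\sum_j\|w_{ij}\|^2)$ for some $c_0>0$ independent of the KKT point.*

**Proof.** Let $\eta=2\beta/\gamma-1>0$. Cocoercivity gives $\|x-d\|^2\le\|x\|^2-\eta\|d\|^2$. Since $x-d=x'+\mu'$,

$$2\langle\mu',x'\rangle\le-\Delta\|x\|^2-\|\mu'\|^2-\eta\|d\|^2. \tag{8}$$

Lemma 1 and $\beta/(2\gamma)>1/4$ give

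$$\langle\mu',d'\rangle\le-\Delta F-\tfrac14\|d-d'\|^2-\langle d,d'\rangle=-\Delta F-\tfrac14\|d+d'\|^2\le-\Delta F. \tag{9}$$

Using $v=\mu-q$ and $\Delta x=-d-\mu'$, we have

$$\langle\delta,x'\rangle=\Delta\langle v,x\rangle+\langle q,\Delta x\rangle+\langle\mu,d\rangle+\langle\mu,\mu'\rangle .$$

Here $\langle q,\Delta x\rangle\le\Delta G$ by convexity, and $\langle\mu,d\rangle\le-\Delta\langle\mu,d\rangle-\Delta F$ by (9). Also, $\langle\mu,\mu'\rangle=\|\mu'\|^2-\frac12\Delta\|\mu\|^2-\frac12\|\Delta\mu\|^2$. Therefore

$$\langle\delta,x'\rangle\le-\Delta H+\|\mu'\|^2-\tfrac12\|\Delta\mu\|^2. \tag{10}$$

Put $e=y'-x'$. Adding (8) to $s$ times (10) and using $v'=\mu'-q'$, we obtain

$$\begin{aligned}\langle2v'+s\delta,y'\rangle+\Delta(\|x\|^2+sH)\le{}&-\eta\|d\|^2-\pi\|\mu'\|^2-\tfrac s2\|\Delta\mu\|^2\\&+2\langle\mu',e\rangle+s\langle\delta,e\rangle-2\langle q',y'\rangle .\end{aligned} \tag{11}$$

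*Smooth case.* If $g=0$, then $q=0$, $\mu=v$ and $e=\delta$. We use the identities

$$2\langle v',\delta\rangle=\Delta\|v\|^2+\|\delta\|^2,\qquad \|v'\|^2=\tfrac12\Delta\|v\|^2+\tfrac14\|\delta\|^2+\tfrac14\|v+v'\|^2 .$$

The right side of (11) becomes

$$(1-\tfrac\pi2)\Delta\|v\|^2+\tfrac34(2-\pi)\|\delta\|^2-\tfrac\pi4\|v+v'\|^2-\eta\|d\|^2 .$$

Since $\Delta x=-d-\frac12(v+v')-\frac12\delta$, inequality (7) follows. Furthermore, $\|x-d\|\le\|x\|$ gives

$$S=\|x\|^2-\tfrac12\|v\|^2-s\langle v,x-d\rangle+sF(x)\ge\pi\|x\|^2-\tfrac34\|v\|^2 .$$

The lower bound follows from (5), because $\frac34t<\frac1{2-\pi}\le\frac{1+\pi}2$.

*General case.* We have $q'\in\partial G(x')$ and $q'+\delta-e\in\partial G(y')$. Chaining the two subgradient inequalities, as in [2], gives

$$\langle q',y'\rangle\ge G(x')+\langle q',e\rangle\ge G(y')-\langle\delta-e,e\rangle\ge-\langle\delta-e,e\rangle .$$

For $0<\rho\le\pi$, Young's inequality then bounds the right side of (11) by

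$$-\eta\|d\|^2-(\pi-\rho)\|\mu'\|^2+(\rho^{-1}-2)\|e\|^2+(2+s)\|\delta\|\|e\| .$$

Nonexpansiveness gives $\|e\|\le\|\delta\|$. Since $\rho\le1$, the sum of the last two terms is nondecreasing in $\|e\|$ on this range. It is therefore at most $(\rho^{-1}+s)\|\delta\|^2$. Choose $\rho=1/(c-s)$ and use $\Delta x=-d-\mu'$ to get (7).

Finally, $G(x)\le\langle q,x\rangle$ implies $H\ge\frac12\|\mu\|^2-\langle\mu,x-d\rangle\ge-\frac12\|x\|^2$. Hence $S\ge\frac12\|x\|^2$, which gives the lower bound. □

**Theorem 1.** *Under Assumptions 1–3, the iterates $u^k$ of Algorithms S and F converge almost surely to a KKT point. If $\partial g_i(x_i^0)\ne\emptyset$ for all $i$, then also $\sup_k\mathbb E\|u^k\|^2<\infty$ and*

$$\sum_i\frac{1-t_i/\tau_i}{p_i}\ \mathbb E\sum_{k\ge0}\sum_{j\in\mathcal N_i}\frac{\|w_{ij}^{k+1}-w_{ij}^k\|^2}{\sigma_{ij}}\le C\sum_i\frac1{p_i}, \tag{12}$$

*where $C$ does not depend on the activation probabilities.*

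**Proof.** The condition on $x_i^0$ holds once each agent has been active. By restarting at that almost surely finite time, we may assume it throughout.

For a KKT point $u$, let $V^k(u)=\sum_i(S_i/\gamma_i+W_i)/p_i$, evaluated at iteration $k$ in coordinates centered at $u$. Choose $c_i\in[1/\tau_i,1/t_i)$. Lemmas 3 and 4, together with (5), give $\mathbb E_k[V^{k+1}+D^{k+1}]\le V^k$ with

$$D^{k+1}=\sum_i\frac1{p_i}\Big[(1-c_it_i)\sum_j\frac{\|w_{ij}^{k+1}-w_{ij}^k\|^2}{\sigma_{ij}}+\frac{\varepsilon_i}{\gamma_i}\|x_i^{k+1}-x_i^k\|^2\Big].$$

First take $c_i=1/\tau_i$. The initial value of $S_i/\gamma_i+W_i$ is affine in $\pi_i\in[0,1]$, so it is bounded independently of the probabilities. Lemma 2 yields (12) and mean-square boundedness.

Now take $c_i>1/\tau_i$. Almost surely, $u^k$ is bounded, $u^{k+1}-u^k\to0$, and $V^k(u)$ converges for every $u$ in a fixed countable dense set of KKT points.

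Almost surely there are infinitely many iterations in which all agents are active. In these iterations $u^{k+1}=Tu^k$ for a fixed continuous map $T$, so some cluster point $\bar u$ is fixed by $T$. At a fixed point, (3) gives $\hat y=x$, and (2) gives

$$w_{ij}+w_{ji}=\sigma_{ij}(x_i-x_j).$$

The left side is symmetric in $i,j$ and the right side is antisymmetric, so both vanish. With (3), this shows that $\bar u$ is a KKT point.

Let $\chi^k$ be $\|y^k-x^k\|^2$ plus the sum over $i$ of the squared increment of $x_i$ at its latest activation. Since $\|e\|\le\|\delta\|$ at every activation, $\chi^k\to0$. Once all agents have been active,

$$C_1\|u^k-u\|^2\le V^k(u)\le C_2(\|u^k-u\|^2+\chi^k),$$

with positive constants independent of $u$. The lower bound is Lemma 4. The upper bound follows from the update of $\mu$ and from $G\ge0$, $F(x)\le\|x\|^2$ and $\|d\|\le2\|x\|$.

For $u$ in the dense set, we conclude that

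$$C_1\limsup_k\|u^k-u\|^2\le\lim_kV^k(u)\le C_2\|\bar u-u\|^2 .$$

Letting $u\to\bar u$ proves $u^k\to\bar u$. □

## 5. Lower Bounds

In the examples for Algorithm S, all $\gamma_i$ equal 1. Agent 1 has probability $p$ and load $t=2h$, and all other agents are always active. We use two environments.

- **(P)** The graph and the dual step-sizes are arbitrary, and $f_j=0$, $g_j=\iota_{\{0\}}$ for $j\ne1$. Put $\kappa=1$.
- **(Q)** The graph is a star with center 1, and all dual step-sizes equal $\sigma=t/(m-1)<1$. For $j\ne1$, $f_j=\frac12\|\cdot\|^2$ and $g_j=0$. Put $\kappa=1-\sigma$.

From now on, $(x_r,v_r,y_r)$ denotes the values of $(x_1^k,\sum_jw_{1j}^k,y_1^k)$ just after the $r$-th activation of agent 1. Let $\ell_r$ be the number of idle iterations immediately before that activation, and put $\theta_r=1-(\kappa/2)^{\ell_r}$. The $\theta_r$ are independent and identically distributed, and they tend to 1 in probability as $p\to0$.

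**Lemma 5.** *In both environments, for $r\ge2$,*

$$v_r=a_rv_{r-1}+hy_r+b_ry_{r-1}, \tag{13}$$

*where*

$$a_r=\frac12\Big(1+\kappa(1-\theta_r)+\frac{\kappa\theta_r}{2-\kappa}\Big),\qquad b_r=\frac{h\kappa\theta_r}{2-\kappa}.$$

*This also holds for $r=1$ if $w_{j1}^0=-w_{1j}^0$ for all $j\in\mathcal N_1$. In (P), $a_r=1$ and $b_r=h\theta_r$.*

**Proof.** Put $v^k=\sum_jw_{1j}^k$ and $\phi^k=-\sum_{j\in\mathcal N_1}w_{j1}^k$. For $j\ne1$, the predictor $y_j^{k+1}$ is $0$ in (P) and $-w_{j1}^k$ in (Q). Summing (2) gives

$$\phi^{k+1}=\tfrac12(\kappa\phi^k+v^k+ty_1^{k+1}). \tag{14}$$

When agent 1 is active, $v^{k+1}$ equals the same expression. Thus $\phi=v_{r-1}$ after activation $r-1$. After $\ell_r$ idle iterations,

$$\phi=(1-\theta_r)v_{r-1}+\theta_r\frac{v_{r-1}+ty_{r-1}}{2-\kappa}.$$

One more application of (14) proves (13). □

### 5.1. Case Study I: Almost Sure Divergence above 2/3

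**Theorem 2.** *Let $n=1$, $f_1=g_1=0$ and $2/3<t<2$. Use environment (P) on any connected graph, or environment (Q) with $m$ sufficiently large. For all sufficiently small $p>0$ and Lebesgue-almost every initial state, Algorithm S satisfies*

$$\limsup_{k\to\infty}|x_1^k|^{1/k}>1\quad\text{almost surely}.$$

**Proof.** From one activation to the next, agent 1 follows the linear map

$$y'=x-v,\qquad v'=av+h(x-v)+by,\qquad x'=x-v'. \tag{15}$$

Instability at $\theta=1$ is not sufficient, because short idle periods recur forever. We control them by following areas.

For two solutions of (15), the second marked by bars, write $x\wedge v=x\bar v-\bar xv$, and similarly for other pairs. The quantities

$$P=x\wedge v,\qquad Q=x\wedge y,\qquad R=(x-v)\wedge y$$

are coordinates on $\bigwedge^2\mathbb R^3$. Substitution gives

$$P'=(a-h)P+bQ,\qquad Q'=(a-1)P+bR,\qquad R'=(2a-1)P+2bR. \tag{16}$$

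Put $\alpha=1-h>0$. In the coordinates $(P,\,Q+\alpha P,\,R)$, the matrix of (16) is

$$A(\theta,\kappa)=\begin{pmatrix}a-h-\alpha b&b&0\\a-1+\alpha(a-h-\alpha b)&\alpha b&b\\2a-1&0&2b\end{pmatrix}.$$

For $\kappa=1$ we have $a=1$ and $0\le b\le h$, so $a-h-\alpha b\ge\alpha^2$. Hence, for $\kappa$ near 1 and every $\theta\in[0,1]$, the matrix is nonnegative with positive first column.

The matrix $A(1,1)$ is irreducible, and (16) gives

$$\det(I-A(1,1))=h(1-3h)<0 .$$

Its Perron eigenvalue therefore exceeds 1. Let $\psi$ be a positive Perron vector, and define

$$\varrho(\theta,\kappa)=\min_l\,(A(\theta,\kappa)\psi)_l/\psi_l .$$

For $\kappa$ near 1, this function is positive and continuous in $\theta\in[0,1]$, and $\varrho(1,\kappa)>1$. This covers (P), and it covers (Q) for large $m$. Consequently $\mathbb E\log\varrho(\theta_r,\kappa)>0$ for all small $p$.

Nonnegativity gives the entrywise bound

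$$A(\theta_r,\kappa)\cdots A(\theta_2,\kappa)\psi\ge\Big(\prod_{l=2}^r\varrho(\theta_l,\kappa)\Big)\psi .$$

Let $M_r$ be the product of the maps (15) from the first activation to the $r$-th. Since $\|\bigwedge^2M_r\|\le\|M_r\|^2$, the strong law of large numbers gives

$$\liminf_r\tfrac1r\log\|M_r\|>0\quad\text{almost surely}. \tag{17}$$

Fix an activation sequence satisfying (17). The vectors $\zeta$ with $\|M_r\zeta\|<r^{-2}\|M_r\|$ lie in a slab of width $2r^{-2}$. Applying the Borel–Cantelli lemma in each ball shows that $\|M_r\zeta\|$ grows exponentially for almost every $\zeta\in\mathbb R^3$.

By (14) and $\kappa>0$, the linear map from the initial state to $(x,v,\phi)$ just before the first activation is onto. The map from this triple to $(x',v',y')$ is invertible. Hence exponential growth holds for almost every initial state, and Fubini's theorem exchanges the two quantifiers.

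Finally, $v_r=x_{r-1}-x_r$ and $y_r=2x_{r-1}-x_{r-2}$, so the growth occurs in the primal variable. The time of the $r$-th activation is almost surely asymptotic to $r/p$, which completes the proof. □

For $2/3<t<1$, environment (Q) satisfies every assumption of [1]. Its total objective is strongly convex, and its dual step-sizes are arbitrarily small for large $m$. On the same instance, Algorithm F and the synchronous algorithm converge by Theorem 1.

**Corollary 1.** *Fix $\tau>0$. Consider all instances of Assumptions 1 and 2 with $g_i=0$, $\gamma_i<2\beta_i$ and $t_i\le\tau$. Algorithm S converges almost surely on all of them, from every initial state, if and only if $\tau\le2/3$. Algorithm F does so if and only if $\tau<4/3$.*

**Proof.** Sufficiency follows from Theorem 1, since $4/(3(2-p_i))>2/3$. Necessity for Algorithm S follows from Theorem 2 in environment (Q).

For Algorithm F we use the known synchronous obstruction [6,7]. Take two always active agents with zero objectives, $\gamma_i=1$ and $\sigma_{12}=t$. On states with $x_2^k=-x_1^k$ and $w_{21}^k=-w_{12}^k$, the characteristic polynomial is $z^2-2(1-t)z+(1-t)$. At $t=4/3$ it has the root $-1$. □

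### 5.2. Case Study II: A Polyhedral Constraint

Identify $\mathbb R^2$ with $\mathbb C$. Let $\omega=(1+\mathrm i)/\sqrt2$, and consider the regular octagon

$$K=\{x:\operatorname{Re}(x\omega^{-l})\le1,\ l=0,\dots,7\}.$$

**Theorem 3.** *Take two agents in environment (P), with $f_1=0$, $g_1=\iota_K$ and $t=2-\sqrt2$. The unique solution is $0$. There is an initial state with $\partial g_i(x_i^0)\ne\emptyset$ for which Algorithm S has the following properties as $p\to0$.*

1. *For each fixed $N$, with probability tending to 1, $|x_r|\ge1/2$ for all $r\le N$.*
2. *$\mathbb E\sum_k|w_{12}^{k+1}-w_{12}^k|^2\to\infty$.*

**Proof.** By Lemma 5, if $w_{21}^0=-w_{12}^0$, then

$$y_r=\operatorname{proj}_K(x_{r-1}-v_{r-1}),\quad v_r=v_{r-1}+h(y_r+\theta_ry_{r-1}),\quad x_r=\operatorname{proj}_K(x_{r-1}-v_r).$$

We claim that for $\theta_r\equiv1$ this recursion has the periodic solution

$$x_r=\omega^r,\qquad v_r=\omega^{r-1}-\omega^r,\qquad y_r=\frac{2\omega^r}{1+\omega}=\big(1-\mathrm i(\sqrt2-1)\big)\omega^r .$$

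The point $y_r$ is a vertex of $K$ on the side with outer normal $\omega^r$. The first equation holds because

$$x_{r-1}-v_{r-1}=2\omega^{r-1}-\omega^{r-2}=y_r+(\sqrt2-1)\omega^r .$$

The second holds because $v_r-v_{r-1}=t\omega^{r-1}$ and $y_r+y_{r-1}=2\omega^{r-1}$. The third holds because $\omega^r\in K$.

Start agent 1 on this orbit at $r=0$, and set $x_2^0=y_2^0=0$. The first $N$ activations depend continuously on $\theta_1,\dots,\theta_N$, which tend to 1 in probability. This proves the first claim. It also shows that the lower limit of the expectation is at least $Nt^2$ for every $N$, which proves the second. □

Both loads in this example are below $2/3$. If (12) held with $\tau_i=2/3$ for constrained agents, the expectation would stay bounded as $p\to0$.

### 5.3. Case Study III: Cocoercive Operators

The proof in [1] uses $\nabla f_i$ only through cocoercivity, while ours also uses function values in (9). The next example shows that cocoercivity alone cannot give a probability-independent load bound.

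**Theorem 4.** *Let $t>0$. Take two agents in environment (P), with $n=2$ and $g_1=0$. There is a linear $\beta$-cocoercive operator $B$, with $\gamma_1=1<2\beta$, having the following property. If $B$ replaces $\nabla f_1$ and $p$ is sufficiently small, then Algorithm S has $\sup_k\mathbb E\|u^k\|^2=\infty$ for some initial state.*

**Proof.** Let $Bx=(1-\nu)x$ with $\nu\in\mathbb C$ and $|\nu|<1$. This operator is cocoercive with $\beta=\operatorname{Re}\frac1{1-\nu}>\frac12$. For $w_{21}^0=-w_{12}^0$, Lemma 5 gives

$$y_r=\nu x_{r-1}-v_{r-1},\quad v_r=v_{r-1}+h(y_r+\theta_ry_{r-1}),\quad x_r=\nu x_{r-1}-v_r. \tag{18}$$

For $\theta_r\equiv1$, the sequence $(x_r,v_r,y_r)=z^r(X,U,1)$ solves (18) when

$$U=h\frac{z+1}{z-1},\qquad X=1-h(1+z^{-1}),\qquad \nu=\frac{z+U}X .$$

At $z=\mathrm i$ we get $|\nu|=|1-h|/|1-h+\mathrm ih|<1$. By continuity, we can fix $z$ with $|z|>1$ and $|\nu|<1$.

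Since $\theta_r$ is independent of the preceding state, the means obey (18) with $\theta_r$ replaced by $\mathbb E\theta_r$. This number tends to 1 as $p\to0$, so the mean recursion has spectral radius above 1 for small $p$. Let $k_r$ be the time of the $r$-th activation. For a suitable initial state, $\mathbb E\|u^{k_r}\|$ then grows exponentially in $r$.

If $\mathbb E\|u^k\|^2\le C$ for all $k$, two applications of the Cauchy–Schwarz inequality would give

$$\mathbb E\|u^{k_r}\|\le\sum_{k\ge1}\sqrt{C\,\mathbb P(k_r=k)}\le\Big(C\,\mathbb Ek_r^2\sum_{k\ge1}k^{-2}\Big)^{1/2}=O(r),$$

which is a contradiction. □

## 6. Conclusions

On smooth convex problems, storing the predictors of sleeping agents lowers the universal load threshold from $4/3$ to exactly $2/3$. Loads up to $2/3$ are safe however rarely the agents wake up. The accompanying estimate does not extend to constrained agents at that load, and no positive threshold gives mean-square boundedness for cocoercive operators.

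Two questions remain open. We have not shown that $4/(3(2-p_i))$ is optimal for a fixed $p_i\in(0,1)$. For non-smooth terms, Theorem 3 shows arbitrarily long stagnation but not divergence. It therefore does not decide whether some probability-independent load bound guarantees almost sure convergence.
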